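# Exact Thermodynamic Cost of Classical Feedback Control on Markovian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least entropy that a classical controller must release into heat baths to carry out a prescribed feedback protocol on a finite-state Markovian system in discrete time. The protocol may involve arbitrary errors, delays, and memory, and the minimum is taken over all controllers with finite memory. It equals the value of an explicit convex program. It is attained, in the quasi-static limit, by a controller that draws its responses to all possible futures in advance. We also obtain the cost per step in a steady state, with an explicit error bound for protocols of finite range. For additive protocols, the cost equals the optimized information term of a fluctuation theorem with feedback in the backward process. In general it is not a function of the Shannon entropies of the trajectory, so no transfer entropy can express it. We solve a Szilard engine with two noisy measurements. We also exhibit a protocol that $k$ qubits perform at no cost, whereas its exact classical implementation has a cost exponential in $k$.

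## I. INTRODUCTION

Feedback lets a small system do what the second law would otherwise forbid, and the controller pays the difference. There are two reasons to ask how much it has to pay.

The first is practical. Feedback traps, information ratchets, and molecular regulators filter noisy signals, act with delay, and combine many observations. To judge the efficiency of such a device, one needs the cost of the best device with the same behavior.

The second concerns Maxwell's demon. Sagawa and Ueda [1] proved that the entropy production of a controlled system obeys $\langle\sigma\rangle\ge-\langle I_{\rm c}\rangle$, where $I_{\rm c}$ is the information gathered by an arbitrary sequence of measurements. This limits what the demon can gain. For a single measurement, as in Szilard's engine [2], the least amount that the demon must spend is also known [3]. For repeated measurements it is known once the memory of the controller has been specified, and it is then given by an information flow [4–7].

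A protocol, however, does not specify a memory. Infinitely many devices produce the same responses, and their costs differ. The minimum over devices has been found for generators that have no input [8]. It has also been found for agents with independent inputs whose memory is a deterministic function of the past inputs and outputs [9]. To our knowledge, the general minimum has not been determined.

In this paper we determine it for every protocol acting on a finite-state Markovian system. The controller is classical, has an arbitrary finite memory, and may be driven slowly by an external clock. We show that every such memory can be replaced, without increasing the minimal cost, by a table of its future responses. The search over all devices then becomes a finite convex program.

We also examine a suggestion of Ref. [1], that backward experiments with feedback might characterize the reversibility of a system together with its controller. For the controllers considered here, this is correct for additive protocols and incorrect in general.

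The argument proceeds in the following order.

In Sec. II, we formulate protocols and controllers, and review the cost of a given memory.

In Sec. III, we introduce plans and prove the reduction of memories to plans.

In Sec. IV, we obtain the main results, the minimal cost over a finite time and in a steady state.

In Sec. V, we compare this cost with the information terms of fluctuation theorems.

In Sec. VI, we work out four examples, including a comparison with quantum memories.

In Sec. VII, we summarize the results and their limitations.

Appendix A describes the quasi-static updating of a memory.

## II. FEEDBACK PROTOCOLS AND CONTROLLERS

In this section, we fix the model. We write $H$ for the Shannon entropy and $I(\,\cdot\,;\,\cdot\,)$ for the mutual information, both in nats.

### A. System and Protocol

The state $x_t$ of the system lies in a finite set $\mathcal X$, and the control parameter $\lambda_t$ takes finitely many values. In step $t=1,\dots,n$, the controller observes $x_t$ and sets $\lambda_t$. The system then moves to $x_{t+1}$ with probability $R_t[x_{t+1}|x_t,\lambda_t]$.

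We write $X_t:=(x_1,\dots,x_t)$ and $\Lambda_t:=(\lambda_1,\dots,\lambda_t)$. The symbols $X_{>t}$, $\Lambda_{>t}$, and $\Lambda_{\ge t}$ denote the corresponding future segments.

A *protocol* is any family of conditional probabilities $G_t[\lambda_t|X_t,\Lambda_{t-1}]$. In the setting of Ref. [1], measurements give outcomes $Y_t=(y_1,\dots,y_t)$ and the control is $\lambda_t(Y_t)$; summing over the outcomes gives $G_t$. The trajectory has the distribution
$$
P[X_{n+1},\Lambda_n]=P_1[x_1]\prod_{t=1}^{n}G_t[\lambda_t|X_t,\Lambda_{t-1}]\,R_t[x_{t+1}|x_t,\lambda_t],
\tag{1}
$$
which we call the *loop*.

### B. Controllers

A *controller* is a device with the following properties.

1. It has a memory $m_t$ with finitely many states, and $\lambda_t=\ell_t(m_t)$ for some function $\ell_t$. Every variable of the device that survives from one step to the next is part of $m_t$.
2. While $x_t$ is held fixed, the memory is updated with a transition probability $U_t[m_t|m_{t-1},x_t]$. The memory is held fixed while the system moves.
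3. The memory starts in a standard state $m_0$. A last update, at $t=n+1$, returns it to that state.
4. Each update obeys the second law. If $\mathcal C_t$ is the mean entropy that the update releases into the baths, in units of $k_{\rm B}$, then
$$
\mathcal C_t\ge H(m_{t-1}|x_t)-H(m_t|x_t).
\tag{2}
$$

Inequality (2) is the usual second law, for any number of baths, applied separately to each value of $x_t$. For any $U_t$ it becomes an equality in the quasi-static limit (Refs. [8,10] and Appendix A). We admit these limiting updates.

The controller *implements* the loop if $(X_{n+1},\Lambda_n)$ has the distribution (1). Its *cost* is $\mathcal C:=\sum_{t=1}^{n+1}\mathcal C_t$. With a single bath, $k_{\rm B}T\mathcal C$ is the work consumed by the controller, in addition to the work exchanged with the system through $\lambda$.

The sensor is counted as part of the controller. Only the statistics of its errors, as they affect $\lambda_t$, are prescribed. A controller restricted to a given sensor is a special case, and all of our lower bounds apply to it.

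### C. Cost of a Given Memory

Summing Eq. (2), and using that $m_0$ and $m_{n+1}$ are constants, we recover the known bound [4–7]
$$
\mathcal C\ge\sum_{t=1}^n\bigl[I(x_t;m_t)-I(x_{t+1};m_t)\bigr].
\tag{3}
$$

Since the system is Markovian, $I(x_{t+1};m_t|x_t,\lambda_t)=0$. Expanding $I(x_t,x_{t+1};m_t|\lambda_t)$ in both orders therefore gives
$$
I(x_t;m_t|\lambda_t)-I(x_{t+1};m_t|\lambda_t)=I(x_t;m_t|x_{t+1},\lambda_t).
$$
Because $\lambda_t$ is a function of $m_t$, Eq. (3) becomes
$$
\mathcal C\ge I_0+\Delta[m],
\tag{4}
$$
where
$$
I_0:=\sum_{t=1}^n\bigl[I(x_t;\lambda_t)-I(x_{t+1};\lambda_t)\bigr],\qquad
\Delta[m]:=\sum_{t=1}^n I(x_t;m_t|x_{t+1},\lambda_t).
\tag{5}
$$

Equality holds in Eq. (4) for quasi-static updates. The term $I_0$ is fixed by the loop. It remains to minimize $\Delta[m]$ over memories of every size and structure.

## III. PLANS

In this section, we introduce the class of memories that contains an optimal one.

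### A. Random Plans

A *plan* $\phi$ assigns a control value $\phi(X_t)$ to every sequence $X_t\in\mathcal X^t$ with $1\le t\le n$. It is a labeled tree whose nodes are the possible histories of the system.

Suppose that a plan is drawn from a distribution $\mu$ and then followed, so that $\lambda_t=\phi(X_t)$. The joint distribution is
$$
P_\mu[\phi,X_{n+1}]=\mu[\phi]\,P_1[x_1]\prod_{t=1}^n R_t[x_{t+1}|x_t,\phi(X_t)].
\tag{6}
$$
It reproduces the loop if and only if
$$
\mu\bigl[\phi(X_t)=\lambda_t\text{ for all }t\le n\bigr]=\prod_{t=1}^nG_t[\lambda_t|X_t,\Lambda_{t-1}]
\tag{7}
$$
for all trajectories with $P_1\prod_tR_t>0$.

These conditions are linear, so their solutions form a polytope $\mathcal D$. It is not empty, because we may draw the label of each node from $G_t$, given the labels of its ancestors [11]. It usually has many points, because Eq. (7) constrains each branch of the tree separately and leaves the correlations between branches open.

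The *residual plan* $\phi_t$ is the labeled subtree rooted at the node $X_t$ that the system has reached. It consists of $\lambda_t$ and of the function that gives the response to each continuation $(x_{t+1},\dots,x_u)$. The address $X_t$ itself is not stored.

The residual plan $\phi_{t+1}$ is obtained from $\phi_t$ by keeping only the branch $x_{t+1}$. Thus every $\mu\in\mathcal D$ defines a controller with memory $m_t=\phi_t$ that implements the loop. It draws the plan during its first update.

### B. Reduction of a Memory to a Plan

**Lemma.** *For every controller that implements the loop, there is a $\mu\in\mathcal D$ such that, for all $t$,*
$$
I(x_t;\phi_t|x_{t+1},\lambda_t)\le I(x_t;m_t|x_{t+1},\lambda_t).
\tag{8}
$$

*Proof.* We run the controller on all branches at once, independently of the system. Put $m(\emptyset):=m_0$. Given the labels at depth $t-1$, draw $m(X_t)$ from $U_t[\,\cdot\,|m(X_{t-1}),x_t]$, independently for each node $X_t$. Define $\phi(X_t):=\ell_t(m(X_t))$, and let $\mu$ be the distribution of $\phi$.

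Now let the system evolve with $\lambda_t=\phi(X_t)$, and put $m_t:=m(X_t)$ along the path that it takes. The probability of $(X_{n+1},m_1,\dots,m_n)$ is
$$
P_1[x_1]\prod_{t=1}^n U_t[m_t|m_{t-1},x_t]\,R_t[x_{t+1}|x_t,\ell_t(m_t)].
$$
This is the distribution generated by the original controller. In particular, $\mu\in\mathcal D$.

Fix a value of $(X_{t+1},m_1,\dots,m_t)$. This event involves only the randomness of the system and the labels on the path to $X_t$. The labels below $X_t$ are generated from $m_t$ by $U_{t+1},\dots,U_n$, and these transition probabilities do not depend on the address $X_t$. The conditional distribution of $\phi_t$ therefore depends on $m_t$ alone.

Hence $\phi_t$ is independent of $(x_t,x_{t+1})$ given $m_t$. Since $\lambda_t$ is a function of $m_t$, the data-processing inequality gives Eq. (8). ∎

Table I collects the quantities used below.

| Symbol | Meaning |
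|---|---|
| $\mathcal C$ | Entropy released by a controller |
| $I_0$ | Information flow into the control parameter alone |
| $\Delta[m]$ | Additional cost of the memory $m$ |
| $I_*$ | Minimal cost of the loop |
| $I_{\rm b}$ | Optimized information term with backward feedback |
| $\langle I_{\rm c}\rangle$ | Information gathered by the measurements [1] |

TABLE I. Costs and information terms.

## IV. MINIMAL COST OF FEEDBACK CONTROL

We now state the main results, first for a finite number of steps and then for steady states.

### A. Finite Number of Steps

**Theorem 1.** *Consider any protocol on a finite-state Markovian system, with finitely many control values. Every controller of Sec. II B that implements the loop has $\mathcal C\ge I_*$, where*
$$
I_*:=I_0+\Delta_*,\qquad
\Delta_*:=\min_{\mu\in\mathcal D}\ \sum_{t=1}^n I(x_t;\phi_t|x_{t+1},\lambda_t).
\tag{9}
$$
*The minimized function is continuous and convex on the polytope $\mathcal D$. The controller that stores the residual plan of a minimizing $\mu$ has $\mathcal C=I_*$ in the quasi-static limit.*

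*Proof.* Each summand in Eq. (9) equals
$$
H(x_t|x_{t+1},\lambda_t)-H(x_t|x_{t+1},\phi_t).
$$
The first term is constant on $\mathcal D$. A conditional entropy is a continuous concave function of the joint distribution, and the distribution (6) is linear in $\mu$. The sum is thus continuous and convex, and it has a minimum on $\mathcal D$.

Equation (4) and the Lemma give $\mathcal C\ge I_*$. For the memory $m_t=\phi_t$ with a minimizing $\mu$ and quasi-static updates, Eq. (4) is an equality with $\Delta[m]=\Delta_*$. ∎

The optimal controller makes all of its random choices at the start. Randomness that will enter the later responses can then mask the earlier observations, so the memory holds less information about them. The minimization selects the correlations between branches that mask best.

Two natural attempts to beat $I_*$ both fail.

*Vanishing errors do not help.* Suppose that a sequence of controllers for the same system has loops converging to $P$. By Eq. (4) and the Lemma, the cost of the $j$th controller is at least $f(\mu_j)$. Here $\mu_j$ reproduces its loop, and
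$$
f(\mu):=\sum_t\bigl[I(x_t;\phi_t)-I(x_{t+1};\phi_t)\bigr].
$$
The function $f$ is continuous on the compact set of all distributions of plans, and every limit point of $\mu_j$ lies in $\mathcal D$. The lower limit of the costs is therefore at least $I_*$, even if the memories grow without bound.

*Sharing a controller does not help.* For two independent loops $A$ and $B$, we have $I_*^{AB}=I_*^A+I_*^B$. The term $I_0$ is additive, and separate controllers give one inequality.

For the other inequality, take a joint controller with memory $m_t$. We obtain a controller for $A$ by simulating system $B$ internally and storing $(m_t,x^B_{t+1})$, and likewise with $A$ and $B$ exchanged. With $x_t=(x_t^A,x_t^B)$, this gives
$$
\begin{aligned}
\Delta_*^A+\Delta_*^B
&\le\sum_t\sum_{J=A,B}\bigl[H(x_t^J|x_{t+1}^J,\lambda_t^J)-H(x_t^J|x_{t+1},m_t)\bigr]\\
&\le\sum_t\bigl[H(x_t|x_{t+1},\lambda_t)-H(x_t|x_{t+1},m_t)\bigr]=\Delta[m].
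\end{aligned}
$$
The second line uses the independence of the loops and the subadditivity of entropy.

### B. Steady States

Let $(x_t,\lambda_t)_{t\ge1}$ be a stationary process with finitely many values, in which the system follows a fixed Markovian rule $R$. Its first $N$ steps, together with $x_{N+1}$, form a loop. We denote the minimal cost of this loop by $I_*^{(N)}$.

We say that the protocol has *range* $r\ge1$ if, for $t>r$, the distribution of $\lambda_t$ given the past depends only on $x_t$ and the preceding $r$ pairs $(x_s,\lambda_s)$.

**Theorem 2.** *For such a stationary loop, the limit*
$$
i_*:=\lim_{N\to\infty}\frac{I_*^{(N)}}{N}=\sup_N\frac{I_*^{(N)}}{N}
\tag{10}
$$
*exists. A controller with bounded memory that implements the process forever releases, asymptotically, at least $i_*$ per step. If the protocol has range $r$, then exact quasi-static implementations with bounded memory come arbitrarily close to $i_*$, and for $N\ge2r$,*
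$$
0\le i_*-\frac{I_*^{(N)}}{N}\le\frac{2r\ln|\mathcal X|}{N}.
\tag{11}
$$

*Proof.* By stationarity, $I_*^{(N)}=Ni_0+\Delta^{(N)}$ with a constant $i_0$. We have $0\le\Delta^{(N)}\le N\ln|\mathcal X|$, because each summand of $\Delta$ is at most $\ln|\mathcal X|$.

Consider steps $s+1,\dots,s+N$ of any implementation. They define a controller for the $N$-step loop. Its first update draws $m_s$ from its conditional distribution given $x_{s+1}$ and then applies $U_{s+1}$. By the Lemma, these steps contribute at least $\Delta^{(N)}$ to $\Delta[m]$.

It follows that $\Delta^{(N+N')}\ge\Delta^{(N)}+\Delta^{(N')}$, and Fekete's lemma gives Eq. (10). For a controller that is never reset, Eq. (3) holds up to the bounded term $-H(m_n|x_{n+1})$. Dividing time into blocks shows that its asymptotic cost per step is at least $I_*^{(N)}/N$ for every $N$.

Now let the range be $r$. Run the optimal $N$-step controller, and let it also record its last $r$ pairs $(x_t,\lambda_t)$. Treat this record as the first $r$ steps of a new run. In the next update, draw $\phi_r$ from its conditional distribution given these $r$ pairs, and discard the old memory. Continue with steps $r+1,\dots,N$, and repeat.

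The record has the stationary distribution. Given the record, $\phi_r$ is independent of the next state of the system, as in the original run. Every period therefore has the statistics of steps $r+1,\dots,N$ of the original run. Since the range is $r$, the entire process is reproduced exactly.

Recording changes only $r$ summands in each period of $N-r$ steps. The cost per step is thus at most
$$
i_0+\frac{\Delta^{(N)}+r\ln|\mathcal X|}{N-r}.
$$
This quantity tends to $i_*$, and it is at least $i_*$ by the first part of the theorem. Hence $(N-r)(i_*-i_0)\le\Delta^{(N)}+r\ln|\mathcal X|$. Adding $r(i_*-i_0)\le r\ln|\mathcal X|$ gives Eq. (11). ∎

Several special cases and ingredients have appeared before. If $G_t$ depends only on $x_t$ and $\lambda_{t-1}$, the memory $m_t=\lambda_t$ gives $I_*=I_0$, the information-flow cost of Ref. [7]. Without input, a plan is simply the sequence of future outputs, which corresponds to the retrodictive generators of Ref. [8]. Replacing a hidden variable by a table of responses is a familiar step in the study of Bell inequalities [12]. Mutual information has been minimized over such tables for one-round communication [13] and for measurement dependence [14]. The Lemma performs this replacement at all times simultaneously and inside a closed loop.

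## V. RELATION TO FLUCTUATION THEOREMS

We next ask when $I_*$ can be read off from the statistics of trajectories.

### A. Feedback in the Backward Process

Let $R_t^\dagger[x_t|x_{t+1},\lambda_t]$ be the transition probability of the time-reversed step, and let $P_{n+1}$ be the distribution of $x_{n+1}$. As in Ref. [1], the entropy production of the system is
$$
\sigma=\ln\frac{P_1[x_1]\prod_tR_t[x_{t+1}|x_t,\lambda_t]}{P_{n+1}[x_{n+1}]\prod_tR_t^\dagger[x_t|x_{t+1},\lambda_t]}.
$$

Consider a backward experiment that starts from $P_{n+1}$ and uses its own feedback protocol $G_t^\dagger[\lambda_t|X_{>t},\Lambda_{>t}]$. Its probability $P^\dagger$ of the reversed trajectory satisfies the detailed fluctuation theorem (compare Ref. [15])
$$
\frac{P^\dagger}{P}=\exp\Bigl(-\sigma-\sum_t\ln\frac{G_t}{G_t^\dagger}\Bigr).
\tag{12}
$$

By the Gibbs inequality, the mean of the information term is smallest when $G_t^\dagger=P[\lambda_t|X_{>t},\Lambda_{>t}]$. Its minimum is
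$$
I_{\rm b}:=\sum_t\bigl[H(\lambda_t|X_{>t},\Lambda_{>t})-H(\lambda_t|X_t,\Lambda_{t-1})\bigr].
\tag{13}
$$
Thus $\langle\sigma\rangle+I_{\rm b}$ is the smallest relative entropy between the forward experiment and a backward experiment with feedback.

Expanding $H(X_{n+1},\Lambda_n)$ by the chain rule in both directions of time, we obtain
$$
I_{\rm b}=H(x_1)-H(x_{n+1})+\sum_t\bigl[H(x_{t+1}|x_t,\lambda_t)-H(x_t|X_{>t},\Lambda_{\ge t})\bigr].
\tag{14}
$$
Expanding $H(x_t,x_{t+1}|\lambda_t)$ in both orders, we similarly obtain
$$
I_0=H(x_1)-H(x_{n+1})+\sum_t\bigl[H(x_{t+1}|x_t,\lambda_t)-H(x_t|x_{t+1},\lambda_t)\bigr].
\tag{15}
$$
Their difference is
$$
I_{\rm b}-I_0=\sum_tI(x_t;X_{>t},\Lambda_{\ge t}|x_{t+1},\lambda_t),
\tag{16}
$$
a quantity of the same kind as Ito's backward transfer entropy [16].

### B. Bounds and Additive Protocols

We call a protocol *additive* if the control values lie in an abelian group and
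$$
\lambda_t=\sum_{s\le t}g_{ts}(x_s)+\eta_t.
\tag{17}
$$
The functions $g_{ts}$ are arbitrary. The noise $(\eta_1,\dots,\eta_n)$ has an arbitrary joint distribution and is independent of the randomness of the system.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$
-\langle\sigma\rangle\le I_0\le I_{\rm b}\le I_*.
\tag{18}
$$
*If the protocol is additive, then $I_*=I_{\rm b}$. If the protocol is generated by Markovian measurements $P[y_t|x_t]$ with finitely many outcomes, then $I_*\le\langle I_{\rm c}\rangle$.*

*Proof.* The first inequality is the known second law with information flow [5,17]. It follows from Eq. (15), which gives
$$
\langle\sigma\rangle+I_0=\sum_t\Bigl\langle\ln\frac{P[x_t|x_{t+1},\lambda_t]}{R_t^\dagger[x_t|x_{t+1},\lambda_t]}\Bigr\rangle\ge0.
$$
The second inequality follows from Eq. (16).

For any controller, the future $(X_{>t},\Lambda_{\ge t})$ is independent of $x_t$ given $(x_{t+1},m_t)$. Hence
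$$
I(x_t;X_{>t},\Lambda_{\ge t}|x_{t+1},\lambda_t)\le I(x_t;m_t|x_{t+1},\lambda_t),
\tag{19}
$$
which proves $I_{\rm b}\le I_*$.

For an additive protocol, draw all of the noise in the first update and store
$$
m_t=\Bigl(\sum_{s\le t}g_{us}(x_s)+\eta_u\Bigr)_{u=t,\dots,n}.
\tag{20}
$$
Its first component is $\lambda_t$, and $m_{t+1}$ is a function of $m_t$ and $x_{t+1}$. Component $u$ also equals $\lambda_u-\sum_{t<s\le u}g_{us}(x_s)$, so $m_t$ is a function of $(X_{>t},\Lambda_{\ge t})$. Thus Eq. (19) is an equality, and $I_*=I_{\rm b}$.

For Markovian measurements, $m_t=Y_t$ is an admissible memory. For this memory the right-hand side of Eq. (3) is
$$
\sum_tI(x_t;y_t|Y_{t-1})-I(x_{n+1};Y_n),
$$
and the sum in this expression is $\langle I_{\rm c}\rangle$. ∎

For additive protocols, the least total entropy production $\langle\sigma\rangle+\mathcal C$ therefore equals the least relative entropy between forward and backward experiments with feedback. This confirms the suggestion of Ref. [1] for that class, with clock-driven controllers.

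## VI. EXAMPLES

### A. Szilard Engine with a Confirming Measurement

Let $x_1\in\{0,1\}$ be the uniformly distributed side of the box that holds the particle. The side is measured twice, with independent errors of probability $\varepsilon\le1/2$. Between the measurements the particle crosses the barrier with probability $p\in(0,1)$.

Nothing is done after the first measurement, so $\lambda_1$ is constant. The barrier is moved ($\lambda_2=1$) only if both outcomes are $1$. The engine then returns to equilibrium, so $x_3$ is independent of the past. With $q(1):=1-\varepsilon$ and $q(0):=\varepsilon$, the probability of moving the barrier is $q(x_1)q(x_2)$.

Let $b$ be a bit that equals $1$ with probability $(1-\varepsilon)q(x_1)$ and is independent of $x_2$ given $x_1$. We claim that
$$
I_*=I(x_2;\lambda_2)+I(x_1;b|x_2).
\tag{21}
$$

The first term is $I_0$. Every residual plan $\phi_1$ contains the response to $x_2=1$, and by Eq. (7) this response is distributed like $b$. This gives the lower bound.

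To attain it, the controller stores only $b$. If $x_2=1$, it sets $\lambda_2=b$. If $x_2=0$, it sets $\lambda_2=b$ with probability $\varepsilon/(1-\varepsilon)$, and $\lambda_2=0$ otherwise. It then keeps only $\lambda_2$. In effect, part of the error of the second measurement is applied before the first result is stored.

For $\varepsilon=p=0.2$, the values are as follows.

| $I_0$ | $I_{\rm b}$ | $I_*$ | Cost of storing $y_1$, then $\lambda_2$ | $\langle I_{\rm c}\rangle$ |
|---|---|---|---|---|
| 0.151 | 0.198 | 0.233 | 0.277 | 0.362 |

Even in this small engine, the minimal cost differs from each of the other four quantities.

### B. Linear Filter on a Langevin System

Consider the discretized linear Langevin system of Ref. [1], with a linear filter of any finite order:
$$
x_{t+1}=ax_t+a'\lambda_t+w_t,\qquad
\mathbf s_t=F\mathbf s_{t-1}+\mathbf k\,(x_t+\nu_t),\qquad
\lambda_t=\mathbf c^{\sf T}\mathbf s_t.
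$$
Here $\mathbf s_0=0$ and $\kappa:=\mathbf c^{\sf T}\mathbf k\ne0$. The variables $x_1$, $w_t$, and $\nu_t$ are independent Gaussians of positive variance.

For continuous variables we take $I_0+\Delta[m]$ as the definition of the cost. The protocol is additive, and the argument around Eqs. (19) and (20) uses only data processing. The memory (20) is therefore optimal among all memories, linear or not.

This memory consists of $\lambda_t$ and the outputs $\tilde\lambda_u$, $u>t$, that the filter would give if all later positions were zero. Let $\tilde{\mathbf s}_u$ be the corresponding filter states, and put $\bar F:=F-\mathbf k\mathbf c^{\sf T}F/\kappa$. Then
$$
\tilde\lambda_u=\mathbf c^{\sf T}F\tilde{\mathbf s}_{u-1}+\kappa\nu_u,\qquad
\tilde{\mathbf s}_u=\bar F\tilde{\mathbf s}_{u-1}+\mathbf k\tilde\lambda_u/\kappa.
$$
Subtracting the contributions of the earlier $\tilde\lambda$'s is an invertible triangular transformation. It turns these outputs into
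$$
\rho_j=\kappa^{-1}\mathbf c^{\sf T}F\bar F^{\,j}\mathbf s_t+\nu_{t+1+j},\qquad 0\le j<n-t.
$$
Equation (14), with differential entropies, now gives
$$
I_*=\frac12\ln\frac{{\rm Var}\,x_1}{{\rm Var}\,x_{n+1}}
+\frac12\sum_{t=1}^n\ln\frac{{\rm Var}\,w_t}{{\rm Var}(x_t|x_{t+1},\lambda_t,\rho_0,\dots,\rho_{n-t-1})}.
\tag{22}
$$

A conventional controller stores the filter state $\mathbf s_t$ exactly. Apart from $\lambda_t$, the optimal controller holds only readings of $\mathbf s_t$ that are blurred by the future measurement noise.

### C. Two Loops with the Same Entropies

Let $n=3$, and let the system be degenerate and fully thermalized in every step. Its states $x_t=(u_t,\alpha_t)\in\{0,1\}^k\times\{0,1\}$ are then independent and uniform, and $\sigma=0$.

Let $\lambda_1$ be a fair coin, let $\lambda_2$ be constant, and let
$$
\lambda_3=\lambda_1+\alpha_2+\alpha_3+\theta\,u_2\cdot u_3\pmod 2,
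\tag{23}
$$
where $\theta=0$ or $1$. The product term is modeled on the Popescu–Rohrlich box [18]. A connection between that box and erasure in a single bit was discussed in Ref. [19].

For either $\theta$, any three of $\lambda_1,x_2,x_3,\lambda_3$ are independent and uniform. All four together have entropy $\ln2+2\ln|\mathcal X|$. The states $x_1$ and $x_4$ are independent of everything else. Thus every set of trajectory variables has the same entropy in the two loops. Both loops are invariant under time reversal, and both have $I_0=I_{\rm b}=0$.

For $\theta=0$ the protocol is additive, so $I_*=0$. For $\theta=1$, every residual plan $\phi_2$ is an affine function of $u_3$ with slope $u_2$, and therefore determines $u_2$. This gives $\Delta_*\ge k\ln2$. The memory $m_1=\lambda_1$, $m_2=(\lambda_1+\alpha_2,u_2)$, $m_3=\lambda_3$ attains this value. Hence
$$
I_*=\theta\,k\ln2.
\tag{24}
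$$

This example has three consequences.

1. No formula built from the entropies of sets of trajectory variables can equal the minimal cost. This rules out every combination of forward and backward transfer entropies.
2. A loop can be indistinguishable from its time reverse with feedback and still require arbitrarily large dissipation.
3. For non-Markovian measurements, the cost can exceed $\langle I_{\rm c}\rangle$ by any factor. The protocol (23) is generated by the outcomes $y_1=\lambda_1$ and $y_3=\lambda_1+\lambda_3$, for which $\langle I_{\rm c}\rangle=\ln2$.

### D. Comparison with Quantum Memories

Reference [9] showed that quantum agents can cost less than classical agents whose memory is a function of the past inputs and outputs. There, each output is written on a fresh tape cell. The part of the cost that depends on the memory is $I(x_t,\lambda_t;m_t)$ per step, where $m_t$ need not contain $\lambda_t$. The proof of the Lemma applies to this quantity as well, once the root label is removed from $\phi_t$.

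The restriction on the classical memory matters. In the example in the main text of Ref. [9], an agent is asked one of two binary questions at random. It repeats its answer if the question is repeated, and answers randomly otherwise. The information cost is $2\ln2$ for the restricted classical agent and $\ln2$ for a qubit.

A classical agent can instead store one answer to each question, and after each step redraw the answer that was not requested, as in Spekkens' toy model [20]. Its two bits are uniform, and one bit remains uncertain given $(x_t,\lambda_t)$. Its information cost is therefore also $\ln2$.

Theorem 1 lets us prove a quantum advantage that holds against every classical controller. We adapt the correlations of Ref. [21]. Let $n=3$ and $d=2^k$ with $k\ge2$, and let the $x_t$ be independent and uniform on $\{\pm1\}^d$. Let $\mathsf H$ be the Hadamard transform on $k$ qubits, and put $\mathsf D_x:={\rm diag}(x)$.

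The protocol draws $\lambda_1$ uniformly from the $d$ basis labels, keeps $\lambda_2$ constant, and draws $\lambda_3$ with probability
$$
\bigl|\langle\lambda_3|\mathsf H\mathsf D_{x_3}\mathsf D_{x_2}\mathsf H|\lambda_1\rangle\bigr|^2.
$$

A memory of $k$ degenerate qubits performs this protocol at no cost. It is first randomized quasi-statically, which draws the entropy $k\ln2$ from the bath. It then undergoes the unitaries $\mathsf D_{x_2}\mathsf H$ and $\mathsf H\mathsf D_{x_3}$. The control is coupled to the basis label in steps 1 and 3 only. The final reset returns the entropy $k\ln2$ to the bath.

For a classical controller, note that the amplitude for $\lambda_3=\lambda_1$ is $x_2\cdot x_3/d$. Regard $\phi_2$ as a function $f$ of the next state. By Eq. (7), with probability one, $f(x_2)=\lambda_1$ and $f(x)\ne\lambda_1$ for every $x$ orthogonal to $x_2$. Given $f$, the possible values of $x_2$ thus fall into at most $d$ classes, according to $f(x_2)$, and no class contains two orthogonal vectors.

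Frankl and Rödl [22] proved that there is a constant $\delta>0$ such that, whenever $4$ divides $d$, a subset of $\{\pm1\}^d$ without two orthogonal vectors has at most $(2-\delta)^d$ elements. Since $I_0=0$, we conclude that
$$
I_*\ge I(x_2;\phi_2)\ge2^k\ln\frac{2}{2-\delta}-k\ln2.
\tag{25}
$$
Every exact classical implementation therefore has a cost exponential in $k$.

## VII. CONCLUSIONS

We have determined the minimal cost of an arbitrary feedback protocol on a finite-state Markovian system, over all classical controllers with finite memory.

In Sec. III, we showed that every memory can be replaced by a residual plan. In Sec. IV, this gave the convex program (9) and the steady-state cost (10), with the error bound (11) for protocols of finite range.

In Sec. V, we showed that the fluctuation theorem with backward feedback always gives a lower bound on the cost, and that the bound is exact for additive protocols. In Sec. VI, we found that no formula in the entropies of the trajectory is exact in general. The cost depends on the joint responses of the controller to different futures, of which a trajectory shows only one.

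Three limitations remain. The lower bound holds at any speed, but attaining it requires slow updates driven by a clock. The number of plans grows doubly exponentially with $n$, so large problems require additional structure, such as additivity.

Finally, the Markov property of the system cannot simply be dropped. Suppose that $x_1$ and $x_2$ are independent fair bits, that $x_3=x_1$, and that the only task is to set $\lambda_1=x_1$. Storing the residual plan costs $\ln2$, whereas keeping $x_1$ and erasing it against $x_3$ costs nothing. A formula for non-Markovian systems would have to account for this use of memory.

## APPENDIX A: QUASI-STATIC UPDATING OF A MEMORY

For completeness, we recall how equality is reached in Eq. (2). Constructions of this kind are given in Refs. [8,10].

Fix the value $x$ of $x_t$. Let $p(m)$ be the conditional distribution of the old memory. Put $U(m'|m):=U_t[m'|m,x]$ and $p'(m'):=\sum_mp(m)U(m'|m)$.

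We use three sets of levels: the old states $m$, the pairs $(m,m')$, and the new states $m'$. A level of weight $w$ has energy $-k_{\rm B}T\ln w$. The weights depend on $x$ through the coupling to the system, and all allowed transitions obey detailed balance.

*Step 1.* With all transitions blocked, give the old states the weights $p(m)$ and all other levels the weight zero.

*Step 2.* Allow transitions only between each $m$ and the pairs $(m,\cdot\,)$. Give these levels the weights $(1-s)p(m)$ and $s\,p(m)U(m'|m)$, and raise $s$ slowly from $0$ to $1$.

*Step 3.* Allow transitions only between each $m'$ and the pairs $(\,\cdot\,,m')$. Give these levels the weights $s\,p'(m')$ and $(1-s)p(m)U(m'|m)$, and again raise $s$ slowly from $0$ to $1$.

*Step 4.* Block all transitions and restore the resting energies.

A memory that starts in $m$ ends in $m'$ with probability $U(m'|m)$. No heat flows in Steps 1 and 4. In Steps 2 and 3, each connected group of levels has a constant total weight equal to its probability, so the distribution stays canonical. The entropy released is therefore $H(p)-H(p')$, and averaging over $x$ gives equality in Eq. (2). With finite energies and durations, the errors in the transition probabilities and in the heat can be made arbitrarily small.
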